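\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Cost of Equilibrium Defense Against Stealthy Attacks with Limited Resources: A Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zheng and Shroff introduced a game in which a defender resets $N$ nodes against a stealthy attacker who can sustain $M$ attacks on average. For deterministic attack times, they classified its Nash equilibria in periodic defense and i.i.d.\ attack strategies. In this paper, we ask how much better the defender can do. The benchmark is its security level, the cost it can guarantee against every attacker who respects the budget. For $N\ge2$ and $M<N$, and for all move costs and attack time distributions, every such equilibrium costs at most
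\[
R=\frac12+\sqrt{\frac14+\frac{N-\max\{M,1\}}{M}}
\]
times the security level. When $M$ is an integer or $M\le1$, we construct games showing that this factor is optimal, even for the best equilibrium, and zero-sum games with two equilibria whose costs differ by a factor arbitrarily close to $R$. If the attacker has no move costs, the security level equals the cost of optimal commitment, and the worst-case factor for the best equilibrium drops to $(\frac12+o(1))\sqrt{N/M}$ as $N/M\to\infty$. For adaptive strategies, with equilibria taken up to an error that vanishes with the horizon, the worst-case factor rises to $N/M$.
\end{abstract}

\section{Introduction}

An advanced persistent threat can control a machine or a credential for a long time without being noticed. A defender who cannot detect such a compromise has to act blindly, by rotating keys or reinstalling servers on a schedule. Since both resets and attacks use scarce resources, the choice of a schedule is naturally modeled as a game, and the equilibria of that game are natural candidates for deployment. It is therefore important to know how good these equilibria are.

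In this paper, we study this question in the model of Zhang, Zheng and Shroff~\cite{ZZS}. There are $N$ independent nodes. The defender can make $B$ resets per unit time, and the attacker can keep $M$ attacks in progress on average. For deterministic attack times, \cite{ZZS} divides the equilibria in periodic defense and i.i.d.\ attack strategies into six types, shows that their payoffs can differ, and observes in simulations that the defender does better by committing first. It does not bound either difference.

In an ordinary game, no equilibrium is worse for a player than what that player can guarantee alone. This fails in the present model. Each reset forces the attacker to start over, so the resources consumed by an attack strategy depend on the defense. The equilibrium condition tests a defender's deviation against an unchanged attack strategy, which the attacker may no longer be able to afford. The defender thus gets no credit for exhausting the attacker.

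As an example, consider two keys, no move costs, $B=100$ rotations per day and $M=1$. The first key is worth $100$ per day and takes $1/100$ of a day to break. The second is worth $1$ per day and takes a day to break. It is an equilibrium to spend all rotations on the first key while the attacker attacks both. The defender then loses $1$ per day, and moving a fraction of a rotation to the second key appears to save exactly what it loses. However, if the defender moves $0.62$ rotations per day, no attacker with budget $1$ can inflict a loss above $0.63$. Our results show that for $N=2$ and $M=1$ the supremum of such ratios is the golden ratio.

We use the following concepts, which are defined formally in Section~\ref{sec:model}.
\begin{itemize}
\item The {\it security level} $V$ is the least cost that a periodic defense guarantees against all attacks that are within budget against it.
\item The {\it best} and {\it worst} equilibria are those with the lowest and highest cost to the defender.
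\item Attacks are {\it free} if the attacker pays no move cost. Free attacks still consume the budget $M$.
\end{itemize}

Our contributions are listed below and summarized in Table~\ref{tbl:main}. They concern $N\ge2$ and $M<N$; for $M\ge N$ the attack budget imposes no restriction.
\begin{itemize}
\item We prove that every periodic/i.i.d.\ equilibrium costs at most $RV$, with $R$ as in the abstract. The bound holds for all node values, move costs, defense budgets and attack time distributions.
\item When $M$ is an integer or $M\le1$, we show that $R$ cannot be lowered. There are games with deterministic attack times and positive move costs in which {\it every} equilibrium costs almost $RV$. There are also zero-sum games with two equilibria whose costs differ by a factor of almost $R$.
\item For free attacks and the same values of $M$, it follows that $R$ is exactly the worst-case gain from commitment over an equilibrium. With free attacks, selecting the best equilibrium halves this factor asymptotically, and does no better.
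\item We show that the approximate equilibria in adaptive strategies of a long game can be worse. Their tight factor is $N/M$.
\end{itemize}

\begin{table}[!t]
\centering
\caption{Main Results ($N\ge2$, $M<N$, $\sigma=\sqrt{N/M}$)}
\label{tbl:main}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Equilibrium & Move costs & Supremum of (cost)$/V$\\
\hline
Periodic/i.i.d., best or worst & arbitrary & at most $R$; equal to $R$ if $M$ is an integer or $M\le1$\\
\hline
Periodic/i.i.d., worst & free attacks & at most $R$; equal to $R$ if $M$ is an integer or $M\le1$\\
\hline
Periodic/i.i.d., best & free attacks & between $\sigma/2$ and $\sigma/2+\sqrt\sigma+2$\\
\hline
Adaptive, worst, error $O(1/T)$ & arbitrary & $N/M$ as the horizon $T\to\infty$\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} describes the game. The main upper and lower bounds are in Section~\ref{sec:nash}. Section~\ref{sec:seq} compares equilibria with commitment, and Section~\ref{sec:adaptive} treats adaptive strategies. Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

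\section{Related Work}\label{sec:related}

The study of stealthy takeovers as timing games began with FlipIt~\cite{flipit}. Laszka, Johnson and Grossklags~\cite{LJG} analyze a single node with an observable defender and attacks that take time. The closest work to ours is~\cite{ZZS}, which introduces multiple nodes and the two budgets. We use its model and its equilibrium concept. Its authors note that the game is a generalized Nash equilibrium problem whose constraint set is not jointly convex. Later work on timing includes learning an unknown attack time distribution~\cite{reset} and commitment in moving target defense~\cite{LZ}. We are not aware of an earlier bound on the quality of the equilibria of~\cite{ZZS}.

For one-shot security games with a single attacked target, Korzhyk et al.~\cite{KYKCT} show that the defender's equilibrium and minimax strategies coincide and that equilibria are interchangeable. They also show that many such properties fail when several targets can be attacked. The advantage of moving first is studied in general by von Stengel and Zamir~\cite{vSZ}, and as a worst-case ratio by Letchford, Korzhyk and Conitzer~\cite{LKC}. In these works, a player's feasible set does not depend on the opponent's action. When it does~\cite{FK}, the minimax theorem can fail, and generalized equilibria must be distinguished from min-max solutions, as discussed by Goktas and Greenwald~\cite{GG} and by Tsaknakis, Hong and Zhang~\cite{THZ}. That qualitative phenomenon is known. Our contribution is to determine its size in the stealthy attack game.

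Several of our tools come from elsewhere. The upper bound follows the pattern of Roughgarden's smoothness arguments~\cite{smooth}, including their extension to no-regret play. In Section~\ref{sec:seq} we rescale payoffs node by node to obtain a zero-sum game, in the spirit of~\cite[Lemma 3.1]{KYKCT}. The example in Section~\ref{sec:adaptive} uses a trigger strategy, as in repeated games~\cite{friedman}.

\section{Game Model}\label{sec:model}

In this section, we recall the game of~\cite[Sections III and IV-C]{ZZS} and define our benchmark. We write $u^+=\max\{u,0\}$.

\subsection{Basic Model}

Node $i\in\{1,\dots,N\}$ has a value $r_i>0$, which the defender loses and the attacker gains per unit of time while the node is compromised. A reset costs the defender $C_i^D\ge0$. It restores the node, ends any attack in progress, and is seen by the attacker. An attack costs $C_i^A\ge0$ and succeeds after a random time distributed as $\alpha_i$, where $0<\alpha_i<\infty$ almost surely. The times of different attacks are independent. The defender observes nothing. The budgets $B$ and $M$ are positive.

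Until Section~\ref{sec:adaptive}, the defender resets node $i$ periodically with frequency $m_i$. After each reset, the attacker attacks at once with probability $p_i$ and otherwise skips that period. These two classes of strategies contain best responses to each other~\cite[Theorems IV.1 and IV.2]{ZZS}. Define
\[
\phi_i(u)=E[\min\{u\alpha_i,1\}],\qquad u\ge0 .
\]
If $p_i=1$, node $i$ is under attack for a fraction $\phi_i(m_i)$ of the time and is compromised for the rest. The function $\phi_i$ is continuous and concave, with $\phi_i(0)=0$ and limit $1$ at infinity. It is strictly increasing as long as it is below $1$.

\subsection{Defender's and Attacker's Problems}

The defender chooses $m$ from $\mathcal M=\{m\ge0:\sum_i m_i\le B\}$ to minimize the cost
\[
D(m,p)=\sum_i p_ir_i\big(1-\phi_i(m_i)\big)+c(m),\qquad c(m)=\sum_iC_i^Dm_i .
\]
The attacker solves
\begin{equation}\label{eq:att}
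\max_{p\in[0,1]^N}\ \sum_ip_i\big[r_i(1-\phi_i(m_i))-C_i^Am_i\big]
\qquad\text{s.t.}\qquad Y(m,p):=\sum_ip_i\phi_i(m_i)\le M .
\end{equation}

\begin{definition}
A pair $(m,p)$ is a {\it Nash equilibrium} (NE) if $m$ minimizes $D(\cdot,p)$ over $\mathcal M$ and $p$ solves \eqref{eq:att}. Its cost is $D(m,p)$.
\end{definition}

For deterministic attack times and positive move costs, these are the equilibria classified in~\cite[Section V]{ZZS}.

\subsection{Security Level}

\begin{definition}
The defender's {\it security level} is
\[
V=\min_{m\in\mathcal M}\ \max\{D(m,p):p\in[0,1]^N,\ Y(m,p)\le M\}.
\]
\end{definition}

The security level does not depend on $C^A$ or on the attacker being rational. Lemma~\ref{lem:adaptive} below shows that, over a long horizon, it is also a guarantee against adaptive attackers.

\begin{lemma}\label{lem:dual}
We have
\begin{equation}\label{eq:dual}
V=\min_{m\in\mathcal M,\ t\ge0}\Big\{tM+\sum_i\big(r_i-(r_i+t)\phi_i(m_i)\big)^++c(m)\Big\}.
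\end{equation}
\end{lemma}

\begin{proof}
For fixed $m$, the maximum in the definition of $V$ is a feasible linear program, and the minimum over $t$ is its dual. The joint minimum is attained because the expression is continuous, $\mathcal M$ is compact, and $tM\to\infty$ as $t\to\infty$.
\end{proof}

The variable $t$ is a price for attack time. Throughout the paper, $(m^\circ,\rho)$ is a fixed minimizer in \eqref{eq:dual}, and
\[
z_i(t)=\frac{r_i}{r_i+t},\qquad z_i=z_i(\rho),\qquad x_i^\circ=\phi_i(m_i^\circ).
\]
Note that $r_i(1-z_i)=\rho z_i$. We also set
\begin{equation}\label{eq:H}
H=V-\rho M=\sum_i(r_i+\rho)(z_i-x_i^\circ)^++c(m^\circ)\ \ge0 .
\end{equation}

\section{Nash Equilibria}\label{sec:nash}

In this section, we bound the cost of every NE and then show that the bound is sharp. For $\nu\ge0$, let
\[
F(\nu)=\tfrac12+\sqrt{\tfrac14+\nu},\qquad\text{so that}\qquad F(\nu)\big(F(\nu)-1\big)=\nu .
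\]

\subsection{Upper Bound}

\begin{theorem}\label{thm:upper}
Let $N\ge2$ and $M<N$, and let $R=F\big((N-\max\{M,1\})/M\big)$. Every NE satisfies $D(m,p)\le RV$.
\end{theorem}

The proof needs three lemmas. The first bounds the cost of deviating to $m^\circ$ against an attack that may exceed the budget.

\begin{lemma}\label{lem:dev}
For every $p\in[0,1]^N$, we have $D(m^\circ,p)\le H+\rho\sum_ip_iz_i$.
\end{lemma}

\begin{proof}
We have $r_i(1-x_i^\circ)=\rho z_i+r_i(z_i-x_i^\circ)\le\rho z_i+(r_i+\rho)(z_i-x_i^\circ)^+$. Multiply by $p_i\le1$, sum over $i$, and use \eqref{eq:H}.
\end{proof}

For a pair $(m,p)$, write $x_i=\phi_i(m_i)$ and
\[
Q=\{i:\ p_i>0,\ x_i>z_i\}.
\]
These are the attacked nodes that receive more protection than the price $\rho$ calls for. For a parameter $\theta\in(0,1]$, define
\[
\gamma=\frac{(1+\theta)^2}{4\theta},\qquad \beta=\gamma-1=\frac{(1-\theta)^2}{4\theta}.
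\]

\begin{lemma}\label{lem:key}
For every $m\in\mathcal M$, $p\in[0,1]^N$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:key}
\gamma D(m^\circ,p)-\beta D(m,p)\le\gamma H+\rho\Big[\gamma\sum_{i\in Q}p_ix_i+\sum_{i\notin Q}p_i\big(x_i+\theta(1-x_i)\big)\Big].
\end{equation}
If $(m,p)$ is an NE, the left side is at least $D(m,p)$.
\end{lemma}

\begin{proof}
Let $g_i(x)=\gamma\rho z_i-\beta r_i(1-x)$. By Lemma~\ref{lem:dev} and $c(m)\ge0$, the left side of \eqref{eq:key} is at most $\gamma H+\sum_ip_ig_i(x_i)$. For $z_i\le x\le1$, we have $g_i(x)\le\gamma\rho x$. It remains to show that
\[
g_i(x)\le\rho\big(x+\theta(1-x)\big)\qquad\text{for }0\le x\le z_i .
\]
Both sides are affine in $x$, so it suffices to check the endpoints. At $x=z_i$, we have $g_i(z_i)=(\gamma-\beta)\rho z_i=\rho z_i$. At $x=0$, we have
\[
(r_i+\rho)\big(\theta\rho-g_i(0)\big)=\beta r_i^2-(1-\theta)r_i\rho+\theta\rho^2=\frac{\big((1-\theta)r_i-2\theta\rho\big)^2}{4\theta}\ge0 .
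\]
This proves \eqref{eq:key}. The last claim follows from $D(m^\circ,p)\ge D(m,p)$ and $\gamma-\beta=1$.
\end{proof}

\begin{lemma}\label{lem:empty}
Let $M\le N$ and $w=\sqrt{N/M-1}$. An NE with $Q=\emptyset$ costs at most $R_0V$, where
\[
R_0=\frac{(1+w)^2}{1+2w}\le1+\frac w2 .
\]
\end{lemma}

\begin{proof}
Write $Y=Y(m,p)\le M$. The bracket in \eqref{eq:key} is at most $Y+\theta(N-Y)\le M(1+\theta w^2)$. For $\theta=1/(1+2w)$, both $\gamma$ and $1+\theta w^2$ equal $R_0$. Hence $D(m,p)\le R_0(H+\rho M)=R_0V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\nu=(N-\max\{M,1\})/M$ and $Y=Y(m,p)\le M$. We distinguish two cases.

{\it Case 1: $M\ge1$ or $Q\ne\emptyset$.} Since $\gamma\ge1\ge\theta$, the bracket in \eqref{eq:key} is at most
\begin{equation}\label{eq:bracket}
\gamma Y+\theta(N-Y)\le\gamma M+\theta(N-M).
\end{equation}
If $Q\ne\emptyset$, at most $N-1$ nodes contribute a term in $\theta$, so the bracket is also at most $\gamma M+\theta(N-1)$. In this case it is therefore at most $(\gamma+\theta\nu)M$. As $\rho M\le V$, we get
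\[
D(m,p)\le\gamma V+\theta\nu\rho M\le(\gamma+\theta\nu)V=\Big(\frac12+\frac1{4\theta}+\frac{\theta(1+4\nu)}4\Big)V .
\]
The choice $\theta=(1+4\nu)^{-1/2}$ makes the last factor equal to $F(\nu)=R$.

{\it Case 2: $M<1$ and $Q=\emptyset$.} Lemma~\ref{lem:empty} applies, and $w>1$ because $N\ge2$. Then
\[
R_0(R_0-1)=w^2\Big(\frac{1+w}{1+2w}\Big)^2\le\frac49\cdot\frac NM\le\frac{N-1}M=R(R-1).
\]
Since $R_0,R\ge1$, we conclude that $R_0\le R$.
\end{proof}

The proof uses the feasibility of the attack but not its optimality. It also yields a bound for mixed and correlated play, and for time averages of play in which the defender has low regret.

\begin{corollary}
Let $M\le N$ and $\epsilon\ge0$. Let $(m,p)$ be a random pair with $E[Y(m,p)]\le M$ and $E[D(m,p)]\le E[D(m',p)]+\epsilon$ for every fixed $m'\in\mathcal M$. Then $E[D(m,p)]\le F(N/M-1)\,(V+\epsilon)$.
\end{corollary}

\begin{proof}
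For every pair $(m,p)$, the bracket in \eqref{eq:key} is at most the left side of \eqref{eq:bracket}, which is affine and nondecreasing in $Y$. Taking expectations gives $E[D(m,p)]-\gamma\epsilon\le(\gamma+\theta\nu)V$, now with $\nu=N/M-1$. Choose $\theta=(1+4\nu)^{-1/2}$, and note that $\gamma\le\gamma+\theta\nu=F(\nu)$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
Let $\lceil M\rceil<N$, let $R'=F\big((N-\lceil M\rceil)/M\big)$, and let $\eta>0$. Among games with $N$ nodes, attack budget $M$, deterministic attack times and $V>0$, there is
\begin{enumerate}
\item a game with all move costs positive that has an NE, and in which every NE costs at least $(R'-\eta)V$;
\item a game with all move costs zero that has two NEs, one of which costs at least $R'-\eta$ times as much as the other, and at least $(R'-\eta)V$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:lower}. If $M$ is an integer or $M\le1$, then $R'=R$, so Theorem~\ref{thm:upper} is tight. For the other values of $M$, we have $R-R'<1/M$ because $F'\le1$.

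The construction extends the two-key example. A group of $\lceil M\rceil$ valuable nodes takes up the whole defense budget and almost all of the attack budget, and the remaining nodes are abandoned. Moving a vanishing share of the resets to the abandoned nodes would create more work than the attacker can do. Part 1 satisfies the assumptions of the classification in~\cite[Section V]{ZZS}, so no rule for choosing among the six types of equilibria can avoid the loss. The game in part 2 is zero-sum.

\section{Sequential Game}\label{sec:seq}

In the sequential game of~\cite[Section VI]{ZZS}, the defender commits to $m$ and the attacker then solves \eqref{eq:att}. Committing to $m^\circ$ costs at most $V$, however ties are broken. Hence Theorem~\ref{thm:lower} is also a lower bound on the gain from commitment.

If attacks are costly, commitment can also deter them, and this gain has no bound in terms of $N$ and $M$. For instance, take one node with $r_1=\alpha_1=C_1^D=B=M=1$ and $C_1^A=a\ge1$. Every NE has $p_1=1$ and cost $1$, while committing to $m_1=2/(1+a)$ stops all attacks at cost $2/(1+a)$. To isolate the effect of the budget, we assume in this section that attacks are free, that is, $C_i^A=0$ for all $i$. The costs $C_i^D$ and the attack time distributions remain arbitrary.

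\begin{corollary}\label{cor:commit}
Let $N\ge2$ and $M<N$, and let attacks be free. The defender's optimal cost in the sequential game is $V$, and every NE costs between $V$ and $RV$. If $M$ is an integer or $M\le1$, then over all such games with $V>0$, the factor $R$ is the supremum both of the ratio of an NE's cost to $V$ and of the ratio between the costs of two NEs.
\end{corollary}

\begin{proof}
The attacker's payoff is $D(m,p)-c(m)$, so every solution of \eqref{eq:att} maximizes $D(m,\cdot)$ subject to the budget. Thus the sequential cost is $V$, and every NE costs at least $V$. The rest follows from Theorem~\ref{thm:upper} and part 2 of Theorem~\ref{thm:lower}.
\end{proof}

Part 1 of Theorem~\ref{thm:lower} uses attack costs to eliminate the good equilibria. The next theorem shows that for large $N/M$ they are needed for this purpose.

\begin{theorem}\label{thm:best}
Let $M\le N$ and $\sigma=\sqrt{N/M}$.
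\begin{enumerate}
\item Every game with free attacks has an NE of cost at most $(\sigma/2+\sqrt\sigma+2)V$.
\item There is a game with free attacks, deterministic attack times and $V>0$ in which every NE costs at least $\frac{\sigma^2}{2\sigma-1}V>\frac\sigma2V$.
\end{enumerate}
\end{theorem}

To find the equilibrium in part 1, we replace the attack budget by a price and follow the solutions as the price varies.

\begin{definition}
For $t\ge0$, let $\mathcal S(t)$ be the set of triples $(m,p,\lambda)\in\mathcal M\times[0,1]^N\times[0,\infty)$ that satisfy the following for all $i$:
\begin{itemize}
\item[(P1)] $p_i=1$ if $\phi_i(m_i)<z_i(t)$, and $p_i=0$ if $\phi_i(m_i)>z_i(t)$;
\item[(P2)] $m_i$ maximizes $p_ir_i\phi_i(u)-(C_i^D+\lambda)u$ over $u\ge0$;
\item[(P3)] $\lambda\,(B-\sum_jm_j)=0$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:path}
Let attacks be free. There exist $t^*\ge0$ and $(m,p,\lambda)\in\mathcal S(t^*)$ such that $(m,p)$ is an NE and the following holds. If $t^*<\rho$, then for every $K>1$ there exist $t\in[t^*,\rho]$ and $(m',p',\lambda')\in\mathcal S(t)$ with $Y(m',p')\le M$ and $\lambda'\ge\lambda/K$, such that
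\[
\text{(a)}\ \ t=\rho\qquad\text{or}\qquad\text{(b)}\ \ \lambda'=\lambda/K>0 .
\]
\end{lemma}

Lemma~\ref{lem:path} is proved in Section~\ref{app:path}, and Theorem~\ref{thm:best} in Section~\ref{app:best}. By Lemma~\ref{lem:empty}, the extra factor of two in $R$ is due to the nodes in $Q$. If $t^*\ge\rho$, there are no such nodes. Otherwise, the second triple shows that the surplus resets on these nodes are worth little elsewhere.

\section{Adaptive Strategies}\label{sec:adaptive}

It is suggested in~\cite[Section IV-D]{ZZS} that further equilibria exist in more general strategies. In this section, we determine how costly approximate equilibria of this kind can be.

We use the finite-horizon game of~\cite[Section III]{ZZS}. For each node $i$, the defender chooses $L_i$ consecutive intervals of lengths $X_{i,k}$, each ending in a reset. The choice may be random, subject to $\sum_kX_{i,k}\le T$ and $\sum_iL_i\le BT$. At the start of each interval, the attacker chooses a waiting time $W_{i,k}$, which may depend on the past. An attack with a fresh attack time $\alpha_{i,k}$ is launched if $W_{i,k}<X_{i,k}$. The defender's cost and the average attack time are
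\begin{align*}
D_T&=\frac1T\,E\sum_i\Big[r_i\Big(T-\sum_k\min\{W_{i,k}+\alpha_{i,k},X_{i,k}\}\Big)+C_i^DL_i\Big],\\
Y_T&=\frac1T\,E\sum_{i,k}\big[\min\{W_{i,k}+\alpha_{i,k},X_{i,k}\}-\min\{W_{i,k},X_{i,k}\}\big].
\end{align*}
The attacker receives the terms of $D_T$ that involve $r_i$ and pays $C_i^A/T$ per attack on node $i$. A pair of strategies is an {\it $\epsilon$-equilibrium} if $Y_T\le M$ and neither player can gain more than $\epsilon$ by a deviation that meets its own constraint. Let $\kappa=\sum_{i:m_i^\circ>0}r_i/m_i^\circ$, which does not depend on $T$.

\begin{lemma}\label{lem:adaptive}
Suppose the defender uses $\lfloor m_i^\circ T\rfloor$ intervals of length $1/m_i^\circ$ on each node $i$, with no resets if $m_i^\circ=0$. Then every attack strategy gives $D_T\le H+\rho Y_T+\kappa/T$.
\end{lemma}

\begin{proof}
Consider an interval of length $X=1/m_i^\circ$. Condition on the past and on the waiting time $W$, and let $s=(X-W)^+\in[0,X]$. The expected loss in this interval, minus $\rho$ times the expected attack time, is $r_is-(r_i+\rho)E[\min\{\alpha_i,s\}]$. This is convex in $s$. It is thus at most the larger of its values at $0$ and $X$, which is $X(r_i+\rho)(z_i-x_i^\circ)^+$. The time after the last reset adds a loss of at most $r_i/m_i^\circ$. A node with $m_i^\circ=0$ loses $r_i=(r_i+\rho)(z_i-x_i^\circ)^+$ per unit time. Move costs are at most $c(m^\circ)$ per unit time. Summing and using \eqref{eq:H} proves the lemma.
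\end{proof}

\begin{theorem}\label{thm:adaptive}
Let $M\le N$.
\begin{enumerate}
\item Every $\epsilon$-equilibrium costs at most $(N/M)V+\epsilon+\kappa/T$.
\item If the attack strategy of an $\epsilon$-equilibrium satisfies $Y_T\le M$ against every defense, the cost is at most $V+\epsilon+\kappa/T$.
\item For every $\delta\in(0,1)$, there is a game with zero move costs, deterministic attack times and $V>0$ that has, for all large $T$, a $(2N/T)$-equilibrium of cost at least $(1-\delta)(N/M)V$.
\end{enumerate}
\end{theorem}

\begin{proof}
The defender can deviate to the schedule of Lemma~\ref{lem:adaptive}. We always have $Y_T\le N$, and $H+\rho N\le(N/M)V$. This gives part 1. In part 2 we have $Y_T\le M$ after the deviation, and $H+\rho M=V$.

For part 3, let $r_i=\alpha_i=1$ for all $i$ and $B=N(1-\delta)$. Every $m\in\mathcal M$ has some $m_i\le1-\delta$, so $V>0$. Taking $m_i=1-\delta$ and $t=\delta/(1-\delta)$ in \eqref{eq:dual} gives $V\le M\delta/(1-\delta)$.

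Let $L=\lfloor(1-\delta)T\rfloor$. The defender resets every node at times $1,2,\dots,L-1$ and $T$. The attacker sets $W_{i,k}=1$ if $k<L$ and all earlier intervals of node $i$ had length $1$, and sets $W_{i,k}=0$ otherwise. Only the last interval of each node is attacked, so $Y_T=N/T\le M$ for large $T$. The cost is $N(T-L)/T\ge N\delta$. No attack strategy earns more, since each node is safe for at least one unit of time in each of its $L$ intervals.

Now consider any realization of another defense. It has fewer than $N(L+1)$ intervals in total. Each has $\min\{W+1,X\}\le1$ unless $W=1$ and $X>1$. This exception occurs at most once per node, and then $\min\{W+1,X\}\le2$. The cost is therefore at least $N(T-L-2)/T$, so the defender gains at most $2N/T$.
\end{proof}

For $N\ge2$ and $M<N$, we have $R<R^2-R+1\le N/M$. For small $\delta$, the equilibria in part 3 therefore cost strictly more than every periodic/i.i.d.\ NE of the same game. Part 2 identifies the source of all the gaps above $V$ in this paper: such a gap can persist over a long horizon only if the equilibrium attack strategy would exceed its budget against some other defense.

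\section{Numerical Results}\label{sec:num}

Table~\ref{tbl:num} evaluates our formulas. The pairs $(N,M)=(2,0.1)$ and $(5,0.2)$ appear in the experiments of~\cite{ZZS}. The entries are worst cases over all the other parameters, and particular instances can have much smaller gaps. The upper end of each range is the smaller of the bounds in Theorems~\ref{thm:upper} and~\ref{thm:best}.

\begin{table}[!h]
\centering
\caption{Worst-Case Ratio of Equilibrium Cost to Security Level}
\label{tbl:num}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|r|r|r|c|r|}
\hline
$N$ & $M$ & $R$ & Best NE, free attacks & Adaptive\\
\hline
2 & 1 & 1.62 & 1.09 -- 1.62 & 2\\
2 & 0.1 & 3.70 & 2.52 -- 3.70 & 20\\
5 & 0.2 & 5.00 & 2.78 -- 5.00 & 25\\
100 & 1 & 10.46 & 5.26 -- 10.16 & 100\\
10000 & 1 & 100.50 & 50.25 -- 62.00 & 10000\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

In this paper, we measure how far a defender can improve on the periodic/i.i.d.\ equilibria of the stealthy attack game with limited resources. Relative to the security level, the worst-case factor grows as $\sqrt{N/M}$, and for $N\ge2$ we obtain its exact value when $M<N$ is an integer or at most one. Equilibrium selection does not lower this value in general, and it saves an asymptotic factor of two when attacks are free. We leave open the exact value for non-integer $M>1$, the lower-order term in Theorem~\ref{thm:best}, and whether exact equilibria of the finite-horizon game can approach the factor $N/M$.

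\begin{thebibliography}{99}
\bibitem{ZZS} M. Zhang, Z. Zheng, and N. B. Shroff. Defending against stealthy attacks on multiple nodes with limited resources: A game-theoretic analysis. arXiv:1508.01950.
\bibitem{flipit} M. van Dijk, A. Juels, A. Oprea, and R. L. Rivest. FlipIt: The game of ``stealthy takeover''. {\it Journal of Cryptology}, 26(4), 2013.
\bibitem{LJG} A. Laszka, B. Johnson, and J. Grossklags. Mitigating covert compromises: A game-theoretic model of targeted and non-targeted covert attacks. In {\it WINE}, 2013.
\bibitem{reset} Z. Zheng, N. B. Shroff, and P. Mohapatra. When to reset your keys: Optimal timing of security updates via learning. In {\it AAAI}, 2017. arXiv:1612.00108.
\bibitem{LZ} H. Li and Z. Zheng. Optimal timing of moving target defense: A Stackelberg game model. arXiv:1905.13293, 2019.
\bibitem{KYKCT} D. Korzhyk, Z. Yin, C. Kiekintveld, V. Conitzer, and M. Tambe. Stackelberg vs.\ Nash in security games: An extended investigation of interchangeability, equivalence, and uniqueness. {\it Journal of Artificial Intelligence Research}, 41, 2011.
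\bibitem{vSZ} B. von Stengel and S. Zamir. Leadership games with convex strategy sets. {\it Games and Economic Behavior}, 69(2), 2010.
\bibitem{LKC} J. Letchford, D. Korzhyk, and V. Conitzer. On the value of commitment. {\it Autonomous Agents and Multi-Agent Systems}, 28(6), 2014.
\bibitem{FK} F. Facchinei and C. Kanzow. Generalized Nash equilibrium problems. {\it 4OR}, 5(3), 2007.
\bibitem{GG} D. Goktas and A. Greenwald. Convex-concave min-max Stackelberg games. In {\it NeurIPS}, 2021. arXiv:2110.05192.
\bibitem{THZ} I. Tsaknakis, M. Hong, and S. Zhang. Minimax problems with coupled linear constraints: Computational complexity and duality. arXiv:2110.11210, 2021.
\bibitem{smooth} T. Roughgarden. Intrinsic robustness of the price of anarchy. {\it Journal of the ACM}, 62(5), 2015.
\bibitem{friedman} J. W. Friedman. A non-cooperative equilibrium for supergames. {\it Review of Economic Studies}, 38(1), 1971.
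\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $k=\lceil M\rceil$, $n=N-k\ge1$ and $q=M/k\in(0,1]$. By the definition of $R'$, we have $M(R'-1)=n/R'$. For small $\epsilon>0$, the game $G_\epsilon$ has defense budget $B=k(1-\epsilon^2)/\epsilon$ and the following nodes:
\[
\begin{array}{l|cccc}
 & r_i & \alpha_i & C_i^D & C_i^A\\ \hline
k\text{ core nodes} & (1+\epsilon)/(q\epsilon) & \epsilon & \epsilon^2 & \epsilon^2\\
n\text{ peripheral nodes} & 1 & 1 & \epsilon^2 & \epsilon^{-2}
\end{array}
\]
The game $G_\epsilon^0$ is the same, with all move costs zero. In both games $C_i^D$ is the same for all nodes. While $m_i<1/\alpha_i$, increasing $m_i$ lowers the defender's cost at rate $p_ir_i\alpha_i-C_i^D$.

{\it Step 1: The security level.} In \eqref{eq:dual}, take $t=R'-1$, with $m_i=1/R'$ on peripheral nodes and $m_i=(B-n/R')/k$ on core nodes. The terms of the sum for peripheral nodes are zero. On a core node, $x=\phi_i(m_i)$ satisfies $1-x=\epsilon^2+\epsilon n/(kR')$. As $\epsilon\to0$, we get $x\to1$ and $r_i(1-x)\to n/(MR')=t$. Its term $(r_i(1-x)-tx)^+$ therefore tends to zero. Also $c(m)\le\epsilon^2B\to0$. Hence, in both games,
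\begin{equation}\label{eq:Vsmall}
\limsup_{\epsilon\to0}V\le M(R'-1)=n/R' .
\end{equation}

{\it Step 2: An NE of cost at least $n$ in both games.} Let $m_i=B/k$ and $p_i=\min\{1,q/(1-\epsilon^2)\}$ on core nodes. Let $m_i=0$ and $p_i=1$ on peripheral nodes. All core nodes have the same value $p_ir_i\alpha_i\ge1+\epsilon$, which exceeds both $C_i^D$ and the value $1$ of a peripheral node. The whole budget is used, and $B/k<1/\epsilon$. So $m$ is a best response.

For a core node with $m_i\le B/k$, the coefficient of $p_i$ in the objective of \eqref{eq:att} is at least
\begin{equation}\label{eq:positive}
r_i\epsilon^2-\epsilon^2B/k=\epsilon(1+\epsilon)/q-\epsilon(1-\epsilon^2)>0 .
\end{equation}
The peripheral nodes give a positive payoff and use no attack time. The core nodes are identical, and either they exhaust the attack budget or all of them have $p_i=1$. So $p$ is a best response. The peripheral nodes alone cost the defender $n$. By Theorem~\ref{thm:upper}, this also shows that $V>0$.

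{\it Step 3: Every NE of $G_\epsilon$ costs at least $n$.} In any NE we have $m_i\le r_i/(r_i\alpha_i+C_i^A)$, as in~\cite[Lemma V.1]{ZZS}. Indeed, a larger $m_i$ makes attacks on $i$ strictly unprofitable, so $p_i=0$, and then $C_i^D>0$ forces $m_i=0$. Thus $m_i<1/\alpha_i$ for all nodes, and $m_j\le\epsilon^2$ for peripheral nodes.

Suppose that $m_j>0$ for some peripheral node $j$. The defender could move some frequency from $j$ to any core node $i$, so $p_ir_i\alpha_i\le p_jr_j\alpha_j\le1$. Every core node then has $p_i\le q/(1+\epsilon)<1$, and for small $\epsilon$,
\[
Y(m,p)\le\frac M{1+\epsilon}+n\epsilon^2<M .
\]
Some core node has $m_i\le B/k$. By \eqref{eq:positive}, the attacker gains by raising that $p_i$, which is a contradiction. So every peripheral node has $m_j=0$ and hence $p_j=1$. Together with \eqref{eq:Vsmall} and Step 2, this proves part 1.

{\it Step 4: A cheap NE of $G_\epsilon^0$.} For $t>0$, set $m_i=z_i(t)/\alpha_i$ for all $i$. The condition $\sum_im_i=B$ is equivalent to
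\[
\frac n{1+t}+k\epsilon=\frac{Mt}{1+\epsilon+q\epsilon t}.
\]
As $\epsilon\to0$, the two sides converge pointwise to the decreasing function $n/(1+t)$ and the increasing function $Mt$, which cross at $R'-1$. So for small $\epsilon$ there is a solution $t_\epsilon$, with $t_\epsilon\to R'-1$. Use this solution, and set $p_i=\mu/(r_i\alpha_i)$. Writing $z$ for the value of $z_i(t_\epsilon)$ on core nodes, we have
\[
Y(m,p)=\mu\Big(\frac{Mz}{1+\epsilon}+\frac n{1+t_\epsilon}\Big).
\]
The factor in parentheses tends to $M+n/R'>M$. Hence some $\mu\in(0,1)$ gives $Y(m,p)=M$, and $p_i\le1$ because $r_i\alpha_i\ge1$.

Resets lower the cost at the same rate $\mu$ on all nodes, and the defense budget is exhausted. Attack time earns the same rate $t_\epsilon$ on all nodes, and the attack budget is exhausted. So $(m,p)$ is an NE, and its cost is $t_\epsilon M\to n/R'$. Together with \eqref{eq:Vsmall} and Step 2, this proves part 2.
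\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

\begin{proof}
The set $\mathcal S(t)$ consists exactly of the saddle points of
\[
\sum_ip_ir_i\big(z_i(t)-\phi_i(m_i)\big)+c(m)+\lambda\Big(\sum_im_i-B\Big),
\]
where $m\ge0$ minimizes and $(p,\lambda)\in[0,1]^N\times[0,\infty)$ maximizes. This function is convex in $m$ and affine in $(p,\lambda)$, so $\mathcal S(t)$ is convex. To see that $\mathcal S(t)$ is nonempty, drop the last term and apply the minimax theorem on the compact convex set $\mathcal M\times[0,1]^N$. Since $B>0$, Slater's condition then provides a multiplier $\lambda$ for the defender's problem.

Comparing $m_i$ with $u=0$ in (P2) gives $\lambda m_i\le r_i$, so $\lambda B\le\sum_ir_i$ by (P3). Thus all the sets $\mathcal S(t)$ lie in one compact set. By continuity, the graph of $\mathcal S$ is closed.

By (P1), we have $Y\le\sum_iz_i(t)$ on $\mathcal S(t)$, and this is less than $M$ for large $t$. Let $t^*$ be the largest $t$ for which some point of $\mathcal S(t)$ has $Y\ge M$, and let $t^*=0$ if there is no such $t$. Then $Y<M$ on $\mathcal S(t)$ for all $t>t^*$. Let $s_0\in\mathcal S(t^*)$ be a limit of points of $\mathcal S(t_j)$ for a sequence $t_j>t^*$ tending to $t^*$. Then $Y\le M$ at $s_0$.

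If $t^*=0$, let $s=s_0$. Otherwise, move along a segment from $s_0$ to a point of $\mathcal S(t^*)$ with $Y\ge M$, and let $s$ be the first point at which $Y=M$. In both cases $Y\le M$ on the segment $[s_0,s]$, and $s=(m,p,\lambda)$ satisfies $t^*(M-Y(m,p))=0$.

By (P2) and (P3), $m$ is a best response to $p$. Since $r_i(1-x)-t^*x=(r_i+t^*)(z_i(t^*)-x)$, condition (P1) together with $Y\le M$ and $t^*(M-Y)=0$ gives the optimality conditions of the linear program \eqref{eq:att} with $C^A=0$. So $(m,p)$ is an NE.

Now suppose that $t^*<\rho$. The set $\Gamma=\{(t,s'):t^*<t\le\rho,\ s'\in\mathcal S(t)\}$ is connected. Indeed, suppose it were split into two disjoint, nonempty, relatively closed parts. Each convex fiber would lie in one part. By compactness, the projections of the parts would then split $(t^*,\rho]$ into two disjoint, nonempty, relatively closed sets, which is impossible. Adding the limit point $(t^*,s_0)$ and then the segment $\{t^*\}\times[s_0,s]$ gives a connected set on which $Y\le M$.

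Take any point of $\mathcal S(\rho)$. If its multiplier is at least $\lambda/K$, it satisfies (a). Otherwise $\lambda>0$. The multiplier is then a continuous function on our connected set that takes the value $\lambda$ and a value below $\lambda/K$. It therefore takes the value $\lambda/K$, which gives (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:best}}\label{app:best}

\begin{proof}
{\it Part 1.} Take $t^*$ and $(m,p,\lambda)$ from Lemma~\ref{lem:path}, and write $x_i=\phi_i(m_i)$. If $t^*\ge\rho$, then $p_i>0$ implies $x_i\le z_i(t^*)\le z_i$. So $Q=\emptyset$, and Lemma~\ref{lem:empty} gives $D(m,p)\le(1+\sigma/2)V$.

Assume now that $t^*<\rho$. Let $K=1+\sqrt\sigma/2$, and take $t$ and $(m',p',\lambda')$ from Lemma~\ref{lem:path}. Write $x_i'=\phi_i(m_i')$ and $\delta_i=(z_i-x_i')^+$. We have $z_i\le x_i+(x_i'-x_i)^++\delta_i$ and $\sum_ip_ix_i\le M$. So Lemma~\ref{lem:dev} gives
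\begin{equation}\label{eq:split}
D(m,p)\le D(m^\circ,p)\le V+\rho\sum_ip_i(x_i'-x_i)^++\rho\sum_i\delta_i .
\end{equation}

{\it Step 1: The first sum.} If $x_i'>x_i$, then $m_i'>m_i$. Applying (P2) to both triples, and using $\lambda\le K\lambda'$, we get
\[
p_ir_i(x_i'-x_i)\le(C_i^D+\lambda)(m_i'-m_i)\le K(C_i^D+\lambda')(m_i'-m_i)\le Kp_i'r_i(x_i'-x_i).
\]
Therefore
\begin{equation}\label{eq:first}
\rho\sum_ip_i(x_i'-x_i)^+\le K\rho\,Y(m',p')\le K\rho M\le KV .
\end{equation}

{\it Step 2: A weighted bound on the $\delta_i$.} We show that
\begin{equation}\label{eq:weighted}
\sum_ir_i\delta_i\le H+\rho M/K .
\end{equation}
Since $\rho>0$, we have $z_i<1$, so there is a unique $b_i$ with $\phi_i(b_i)=z_i$. Let $\tilde m_i=\min\{m_i',b_i\}$. We claim that $\tilde m_i$ minimizes
\[
f_i(u)=r_i\big(z_i-\phi_i(u)\big)^++(C_i^D+\lambda')u\qquad\text{over }u\ge0 .
\]
Let $\psi_i(u)=r_i\phi_i(u)-(C_i^D+\lambda')u$. Then $f_i=r_iz_i-\psi_i$ on $[0,b_i]$, and $f_i$ is nondecreasing on $[b_i,\infty)$.
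\begin{itemize}
\item If $m_i'<b_i$, then $x_i'<z_i\le z_i(t)$. So $p_i'=1$ by (P1), and $m_i'$ maximizes $\psi_i$ by (P2).
\item If $m_i'\ge b_i$, the concave function in (P2) for the second triple is nondecreasing on $[0,m_i']$. Adding $(1-p_i')r_i\phi_i$ shows that $\psi_i$ is nondecreasing on $[0,b_i]$.
\end{itemize}
The claim follows in both cases. Summing $f_i(\tilde m_i)\le f_i(m_i^\circ)$, and using \eqref{eq:H} and $\sum_im_i^\circ\le B$, we obtain
\begin{equation}\label{eq:slack}
\sum_ir_i\delta_i\le H+\lambda'\Big(B-\sum_i\tilde m_i\Big).
\end{equation}

In case (a) of Lemma~\ref{lem:path}, the last term is zero. This is clear if $\lambda'=0$. If $\lambda'>0$, then $m_i'>0$ implies $p_i'>0$ by (P2), and hence $x_i'\le z_i$ by (P1). So $\tilde m=m'$, and (P3) applies.

In case (b), we have $\lambda>\lambda'>0$ and $\sum_im_i=B$. If $m_i'<b_i$, then $p_i'=1$, and we must have $m_i'\ge m_i$. Otherwise (P2) would give
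\[
(C_i^D+\lambda)(m_i-m_i')\le p_ir_i(x_i-x_i')\le r_i(x_i-x_i')\le(C_i^D+\lambda')(m_i-m_i'),
\]
which contradicts $\lambda>\lambda'$. Thus $\tilde m_i\ge\min\{m_i,b_i\}$ for every $i$, and $B-\sum_i\tilde m_i\le\sum_i(m_i-b_i)^+$. If $m_i>b_i$, then (P2) gives
\[
\lambda(m_i-b_i)\le p_ir_i(x_i-z_i)\le p_ix_ir_i(1-z_i)\le\rho\,p_ix_i .
\]
So the last term of \eqref{eq:slack} is at most $(\lambda'/\lambda)\rho\,Y(m,p)\le\rho M/K$. This proves \eqref{eq:weighted}.

{\it Step 3: The second sum.} We have $\rho\delta_i\le\rho z_i\le r_i$. Put $a=\rho M$. By the Cauchy--Schwarz inequality and \eqref{eq:weighted},
\[
\Big(\rho\sum_i\delta_i\Big)^2\le N\rho\sum_ir_i\delta_i\le\sigma^2a\big(V-(1-1/K)a\big)\le\frac{\sigma^2V^2}{4(1-1/K)}=\frac{\sigma^2V^2}4\Big(1+\frac2{\sqrt\sigma}\Big).
\]
Hence $\rho\sum_i\delta_i\le(\sigma/2+\sqrt\sigma/2)V$. Substituting this and \eqref{eq:first} into \eqref{eq:split} gives $D(m,p)\le(\sigma/2+\sqrt\sigma+2)V$.

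\medskip
{\it Part 2.} Let $r_i=\alpha_i=C_i^D=1$ and $C_i^A=0$ for all $i$, and let $B=N$. If an NE had $p_i<1$, the defender would choose $m_i=0$, and the attacker would then choose $p_i=1$. So every NE has $p_i=1$ for all $i$, and its cost is $\min_{m\in\mathcal M}D(m,p)=N$. By part 1, $V>0$. Taking $m_i=1/\sigma$ and $t=\sigma-1$ in \eqref{eq:dual} gives $V\le(\sigma-1)M+N/\sigma=(2\sigma-1)M$. Therefore $N/V\ge\sigma^2/(2\sigma-1)$.
\end{proof}

\end{document}
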